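# Limits of Efficient Bidding in Day-ahead Market with Arbitrarily Correlated Gaussian Load Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Zhao, Yi, Chen, Wu, and Xu, in which $N$ utilities buy electricity a day ahead and settle their mismatches at a spot price set by the total mismatch. They proved that bidding the predicted load is an efficient equilibrium under a symmetric piece-wise linear price and non-negatively correlated Gaussian errors. We determine what remains possible when the Gaussian errors have arbitrary covariance, measuring efficiency on the balancing cost. We treat all monotone pricing rules that have no dead band and meet a mild growth condition. The worst-case efficiency loss of such a rule is exactly $1$ if it is linear, exactly $2$ if it is exponential, and infinite otherwise. The lower bound needs only two utilities and holds for every equilibrium, whether pure, mixed, or correlated. For the symmetric piece-wise linear rule, bidding the prediction remains an efficient equilibrium if each error has correlation at least $-2\sqrt2/3$ with the sum of the others, and this constant is best possible. For two utilities with correlation $\rho\to-1$, the worst-case loss of Nash equilibria under this rule is asymptotic to $\big(\pi/(81(1-\rho^2))\big)^{1/3}$.

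## I. Introduction

A utility pays for electricity in two stages.

- *Day-ahead:* it buys a quantity on the basis of a load forecast.
- *Real-time:* it trades the remaining mismatch at a spot price that depends on the mismatch of the whole market.

Since the spot price is shared, every bid affects every bill. Zhao et al. [1] showed that this interaction can be harmless. Under suitable pricing rules and error distributions, the only pure equilibrium is for each utility to bid its prediction, and this minimizes the social cost.

Their guarantees require independent or non-negatively correlated errors. Pooling mismatches is most valuable in the opposite case, when errors offset one another, and an operator who fixes a pricing rule does not control the correlations. We ask how far the guarantees extend, and whether a different rule could extend them further.

### A. Related Work

The closest result is [1, Theorem 7]. For a symmetric piece-wise linear price with a jump at zero and non-negatively correlated Gaussian errors, it gives a unique, efficient, and fault immune pure equilibrium. More general symmetric prices are treated for independent errors in [1, Theorem 6].

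A second line of work concerns renewable producers. Khazaei and Zhao [2] study the same settlement with one fixed price for shortage and another for surplus. They show that a pure equilibrium is efficient when it exists. It exists for all such prices exactly when each producer's expected output, given the total, has slope at most one. That result concerns pure equilibria under one family of rules. Proportional cost sharing is studied in [3], coalitions of uncertain producers in [4], and strategic loads in [5].

A third line concerns the existence of equilibria. Cournot games with incomplete information can lack pure equilibria [6]. Harks and Klimm [7] proved that, among continuous costs, only affine and exponential families guarantee pure equilibria in weighted congestion games with at least three players; see [8] for variable demands. Our classification is analogous to theirs. Their obstruction comes from the choice among sets of resources, whereas our game has one resource and the obstruction comes from noise. We also bound the cost of all correlated equilibria from below.

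We use Gaussian integration by parts [9], and we sum deviation inequalities over players as in smoothness arguments [10].

### B. Contributions

We address three questions for Gaussian errors.

- Which pricing rules keep the efficiency loss bounded for every covariance?
- How much negative correlation does the rule of [1] tolerate?
- How large is the loss beyond that point?

We first consider all *admissible* rules: monotone, without a dead band, and of moderate growth.

- Linear rules have worst-case loss $1$ and exponential rules have worst-case loss $2$. Under any other admissible rule, some two-utility markets with correlation $\rho$ near $-1$ have no pure equilibrium, and all their equilibria lose a factor $\Omega((1-\rho^2)^{-1/4})$. The exponent $1/4$ is best possible.
- With $N$ utilities, unbounded loss occurs with pairwise correlations arbitrarily close to $-1/(N-1)$. So the non-negativity hypothesis of [1, Theorem 7] cannot be relaxed to any negative bound independent of $N$.

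We then turn to the symmetric piece-wise linear rule.

- We find the exact conditions for a pure equilibrium and for fault immunity. For two utilities, we find the asymptotic worst-case loss of Nash equilibria, including its constant.

Sec. II sets up the game, Secs. III and IV state the results, and Sec. V gives an example. The appendices contain a summary and all proofs.

## II. Problem Formulation

### A. Bids and Load Mismatch

As in [1], utility $i$ buys its predicted load minus an amount $\mu_i\in\mathbb R$, which we call its bid. Its mismatch is $\Delta_i=\mu_i-\epsilon_i$, where $\epsilon_i$ is its prediction error. We write $\mu$, $\epsilon$, and $\Delta$ for the sums over all utilities.

A *market* consists of a number $N\ge2$ and a zero-mean Gaussian vector $(\epsilon_1,\dots,\epsilon_N)$ with positive definite covariance. Put
$$\sigma^2=\operatorname{Var}(\epsilon),\qquad \gamma_i=\operatorname{Cov}(\epsilon_i,\epsilon),\qquad \bar\gamma=\frac1N\sum_i|\gamma_i|.$$
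Then $\sum_i\gamma_i=\sigma^2$. Let $\rho_i$ be the correlation between $\epsilon_i$ and $\epsilon-\epsilon_i$. When $N=2$ we write $\rho$.

### B. Spot Pricing Rules

The spot price is $p_s=p_d+\phi(\Delta)$, where $p_d$ is the day-ahead price. Let $\Psi=1+|\phi|$ and $w(x)=x\phi(x)$.

**Definition 1.** A rule $\phi$ is *admissible* if

(i) it is non-decreasing, $\phi(0)=0$, and $w(x)>0$ for $x\ne0$;

(ii) there is $K$ such that $\Psi(x+t)\le K\Psi(x)$ for all $x$ and all $|t|\le1$.

Neither symmetry nor continuity is required. Condition (ii) holds whenever each tail of $\phi$ is bounded, or is comparable to a power or an exponential. Three admissible families play a special role:

- *linear:* $\phi(x)=ax$ with $a>0$;
- *exponential:* $\phi(x)=a(e^{\lambda x}-1)/\lambda$ with $a>0$ and $\lambda\ne0$;
- *symmetric piece-wise linear:*
$$\phi(x)=ax+b\operatorname{sgn}(x),\qquad a\ge0,\ b>0.\tag{1}$$

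The main rule of [1] is (1) with $a>0$.

### C. Costs, Equilibria, and Efficiency Loss

A *profile* is a random vector of bids, independent of the errors, with $\mathbb E[|\mu_i|\Psi(\mu)]<\infty$ for every $i$. This condition makes expected payments finite. The balancing cost of utility $i$ is
$$J_i=\mathbb E[\Delta_i\phi(\Delta)].$$
The objective in [1] is $p_d+J_i/D_i$ for a fixed load $D_i>0$, so the incentives are the same.

Given its bid, the cost to utility $i$ of shifting that bid by $t$, and its regret, are
$$c_i(t)=\mathbb E[(\Delta_i+t)\phi(\Delta+t)\mid\mu_i],\qquad r_i=\mathbb E\big[c_i(0)-\inf_t c_i(t)\big].$$
A profile is an *equilibrium* if all $r_i=0$. This is the correlated equilibrium of [11]. It is a *Nash equilibrium* if the bids are also independent, and *pure* if they are deterministic. The profile $\boldsymbol\mu=\mathbf0$ is *fault immune* if no change in the other bids raises the cost of a utility that keeps bidding $0$.

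The social balancing cost is $W=\sum_iJ_i=\mathbb E\,w(\Delta)$. Let $W^*>0$ be its minimum over profiles under the same rule. The *loss* of a profile is $W/W^*$. Loss $1$ is efficiency in the sense of [1]. The ratio leaves out the fixed bill $p_d\sum_iD_i$, which no bid affects.

## III. Main Results: Classification of Pricing Rules

Throughout this section $\phi$ is admissible.

### A. Cost Function and Existence of Equilibrium

Define $g(t)=\mathbb E\,\phi(t-\epsilon)$ and $V(t)=\mathbb E\,w(t-\epsilon)$, so that $W=\mathbb E\,V(\mu)$.

**Lemma 1.** *The function $g$ is smooth, has $g'>0$, and has a unique zero $t_0$. Given the bids, the expected cost of utility $i$ is*
$$\mu_i\,g(\mu)+\gamma_i\,g'(\mu).\tag{2}$$
*Every pure equilibrium has $W\le V(t_0)=\sigma^2g'(t_0)$.*

**Theorem 1.** *Every market has a Nash equilibrium, possibly mixed.*

*Remarks:* A utility with $\gamma_i>0$ tends to be short when the market is short. By (2), it prefers the total bid to sit where the price curve is flat. A utility with $\gamma_i<0$ prefers the steep parts. This conflict drives our lower bounds. Theorem 1 ensures that statements about every equilibrium are not vacuous.

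### B. A Cost Floor

For linear and exponential rules, $g'=\lambda g+a$, with $\lambda=0$ in the linear case. The cost (2) becomes
$$(\mu_i+\lambda\gamma_i)\,g(\mu)+a\gamma_i.\tag{3}$$
The bid $-\lambda\gamma_i$ is therefore a perfect hedge against the other bids. Under any other rule, no bid comes close to such a hedge while the social cost is small.

**Lemma 2.** *Suppose $\phi$ is neither linear nor exponential. There are $T\ge1$ and $\eta\in(0,1]$, depending only on $\phi$, with the following property. Let $\Delta$ be the sum of a random variable and an independent non-degenerate Gaussian, with $\mathbb E\,w(\Delta)\le\eta$. Then $G(t)=\mathbb E\,\phi(\Delta+t)$ satisfies*
$$\int_{-T}^T|kG(t)+\gamma G'(t)-v|\,dt\ge\eta|\gamma|\qquad\text{for all }k,\gamma,v\in\mathbb R.$$

**Theorem 2.** *Suppose $\phi$ is neither linear nor exponential. There are $\delta,\kappa,\Gamma>0$, depending only on $\phi$, such that in every market, every profile with $W\le\delta$ satisfies*
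$$\frac1N\sum_i r_i\ge\kappa(\bar\gamma-\Gamma).$$
*In particular, if $\bar\gamma>\Gamma$, then every equilibrium has $W>\delta$.*

*Remarks:* The floor $\delta$ depends on neither $\sigma$ nor $N$, whereas $W^*\to0$ as $\sigma\to0$. The total load can be almost perfectly predictable while the bids themselves create a mismatch. The regret bound shows that approximate equilibria face the same floor once $\bar\gamma$ is large.

### C. The Three Possible Losses

Let $B(\rho)=\frac12\big(1+(1-\rho^2)^{-1/2}\big)$.

**Lemma 3.** *In every market $\gamma_i\le B(\rho_i)\sigma^2$, and $\gamma_i\le\sigma^2$ if $\rho_i\ge0$. For each $\rho\in(-1,0)$ and $\sigma>0$, there is a two-utility market $\mathcal M(\rho,\sigma)$ with these parameters and $\gamma_1=B(\rho)\sigma^2$.*

**Theorem 3.** *Let $\phi$ be admissible.*

*(1) If $\phi$ is linear, then in every market $\boldsymbol\mu=\mathbf0$ is the only equilibrium. It has loss $1$ and is fault immune.*

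*(2) If $\phi$ is exponential, then every market has exactly one Nash equilibrium, which is pure. Every equilibrium has loss below $2$. The supremum over markets of the loss of the Nash equilibrium is $2$.*

*(3) For every other $\phi$, both of the following hold.*

- *(a) There is $c>0$ such that, for all $\rho$ close enough to $-1$, some two-utility market with correlation $\rho$ has no pure equilibrium, and each of its equilibria has loss at least $c(1-\rho^2)^{-1/4}$. If $\phi(x)=O(|x|^k)$ as $x\to0$ for some $k>0$, the exponent $1/4$ improves to $(k+1)/4$.*
- *(b) For all $N\ge2$ and $\Lambda,\tau>0$, some $N$-utility market with all pairwise correlations above $-1/(N-1)-\tau$ has no pure equilibrium, and each of its equilibria has loss at least $\Lambda$.*

*Remarks:* (i) The worst-case loss is $1$, $2$, or $\infty$. It is the same for the best and the worst equilibrium, and for Nash and correlated equilibria. (ii) An admissible rule has bounded loss exactly when it guarantees a pure equilibrium. (iii) Case (3) includes every admissible rule with a jump, every one with both a price cap and a price floor, and every nonlinear odd one.

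## IV. Main Results: Sharp Bounds for Piece-wise Linear Pricing

### A. Beyond Non-negative Correlation

**Theorem 4.** *Let $\phi$ be given by (1).*

*(1) The only possible pure equilibrium is $\boldsymbol\mu=\mathbf0$, which has loss $1$. It is an equilibrium if and only if*
$$\max_i\frac{\gamma_i}{\sigma^2}\le2+\sqrt{2\pi}\,\frac{a\sigma}{b}.\tag{4}$$
*It is fault immune if and only if all $\gamma_i\ge0$.*

*(2) Condition (4) holds whenever all $\rho_i\ge-2\sqrt2/3$. For each $\rho\in(-1,-2\sqrt2/3)$, it fails in some two-utility market with correlation $\rho$.*

*Remarks:* The guarantees of [1, Theorem 7] end at different points. Existence and efficiency survive down to $\rho_i\approx-0.943$. Fault immunity can fail at any negative correlation: for two utilities with standard deviations $\sigma_1,\sigma_2$, we have $\gamma_2=\sigma_2(\sigma_2+\rho\sigma_1)$. The sufficiency of $\gamma_i\ge0$ for fault immunity is implicit in the proof in [1].

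### B. Beyond Pure Strategies

When (4) fails, the utilities must randomize. The next lemma describes all Nash equilibria in the limit.

**Lemma 4.** *Let $a=b=1$ in (1). Take any sequence of two-utility markets with $\sigma$ bounded and $\gamma_1\to\infty$, and any Nash equilibrium of each. Then*
$$W/\gamma_1^{2/3}\to(2/3)^{1/3}.$$
*With $\ell=(3/2)^{1/3}$, the laws of $\mu_1/\gamma_1^{1/3}$ and $\mu_2/\gamma_1^{1/3}$ converge weakly to the laws on $[-\ell,\ell]$ with densities $\frac12\big(x^2+\frac1{2\ell}\big)$ and $\frac12(\ell^2-x^2)$, respectively.*

The play resembles hide-and-seek. Utility 1 tries to keep the total bid away from the price jump, and utility 2 tries to cancel its bid.

Let $\underline L(\rho)$ and $\overline L(\rho)$ be the suprema, over two-utility markets with correlation $\rho$, of the infimum and the supremum of the loss over Nash equilibria.

**Theorem 5.** *Let $\phi$ be given by (1).*

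*(1) If $a>0$, then as $\rho\to-1$,*
$$\underline L(\rho)\sim\overline L(\rho)\sim\left(\frac{\pi}{81(1-\rho^2)}\right)^{1/3}.$$

*(2) If $a=0$, every equilibrium of every two-utility market has loss at most $\sqrt{2\pi}\,(1-\rho^2)^{-1/4}$.*

*Remarks:* The limit in (1) does not depend on $a$ or $b$. Shrinking the jump only rescales the worst markets, which asymptotically have $\sigma=b/(a\sqrt{2\pi})$. Part (2) shows that the general exponent $1/4$ in Theorem 3 cannot be raised.

## V. Numerical Example

The parameters in [1] are $a=0.0034\,p_d$ and $b=0.2378\,p_d$. The right side of (4) is then about $2+\sigma/27.9$, with $\sigma$ in MWh. Consider a constructed market with two utilities whose errors have standard deviations $100$ and $90$ MWh. Theorem 4 gives the following.

| $\rho$ | $\sigma^2$ | $\gamma_1/\sigma^2$ | Right side of (4) | Bidding the prediction |
|---|---|---|---|---|
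| $-0.90$ | 1900 | 1.00 | 3.56 | equilibrium, fault immune |
| $-0.95$ | 1000 | 1.45 | 3.13 | equilibrium, not fault immune |
| $-0.99$ | 280 | 3.89 | 2.60 | not an equilibrium |

In the last row no pure equilibrium exists.

## VI. Conclusion

Among admissible rules, only linear prices are efficient for every Gaussian covariance. Exponential prices lose at most a factor of two, and all others have unbounded loss. For the rule of [1], we located the exact boundary of each guarantee and the sharp two-utility rate of loss.

The markets with large loss have large individual errors that nearly cancel. They differ from the positively correlated New England data in [1], and they mark the limit of what a pricing rule can promise without knowledge of the covariance. Rules with a dead band, rules violating the growth condition, and settlements that charge different utilities different prices are not covered.

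## Appendix A: Summary of Results

| Admissible rule | Pure equilibrium | Worst-case loss | Theorems |
|---|---|---|---|
| Linear | always | $1$ | 3(1) |
| Exponential | always | $2$ | 3(2) |
| Any other | not always | $\Omega((1-\rho^2)^{-1/4})$ | 2, 3(3) |
| (1) with $a=0$ | iff (4) | $\Theta((1-\rho^2)^{-1/4})$ | 3(3), 4, 5(2) |
| (1) with $a>0$ | iff (4) | $\sim(\pi/(81(1-\rho^2)))^{1/3}$ for Nash equilibria | 4, 5(1) |

The rates refer to two utilities as $\rho\to-1$.

## Appendix B: Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. We write $x^\pm$ for positive and negative parts, and $f_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. Let $\omega(x)=(1+|x|)\Psi(x)$. Definition 1 gives
$$\Psi(x+t)\le K^{1+|t|}\Psi(x)\quad\text{for all }x,t.\tag{5}$$
Since $|\phi|$ is bounded away from zero on $|x|\ge1$,
$$\omega\le Cw\ \text{ on }|x|\ge1,\qquad \omega\le C(1+w)\ \text{ on }\mathbb R.\tag{6}$$

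### A. Proof of Lemma 1

By (5), $\phi$ grows at most exponentially. We may therefore differentiate the Gaussian density under the integral. So $g$ is smooth and
$$\sigma^2g'(t)=-\mathbb E[\epsilon\,\phi(t-\epsilon)]=\tfrac12\mathbb E\big[\epsilon\,(\phi(t+\epsilon)-\phi(t-\epsilon))\big]>0.\tag{7}$$
By monotone convergence $g$ takes both signs, so it has a unique zero. Formula (2) follows from (7) and $\mathbb E[\epsilon_i\mid\epsilon]=\gamma_i\epsilon/\sigma^2$. Summing it gives $V(t)=tg(t)+\sigma^2g'(t)$.

At a pure profile, utility $i$ can move the total bid to $t_0$ and pay $\gamma_ig'(t_0)$. At equilibrium $J_i$ is at most this amount. Summing over $i$ proves the last claim. ∎

We record a consequence of (5) and (7). For fixed $\sigma$,
$$|g|+g'\le C\Psi.\tag{8}$$
Hence, if $m$ is independent of $\epsilon$ and $\mathbb E\,\Psi(m)<\infty$, then $t\mapsto\mathbb E\,g(m+t)$ is continuously differentiable with derivative $\mathbb E\,g'(m+t)$. This applies when $\mathbb E\,w(m-\epsilon)<\infty$, by (6) and because $\Psi(m)\le K\Psi(m-\epsilon)$ on $|\epsilon|\le1$.

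### B. Proof of Theorem 1

A game with finitely many players, compact metric strategy sets, and continuous costs has a mixed Nash equilibrium [12]. Take one for the game with bids restricted to $[-L,L]$, where $L\ge1$. We show that the restriction does not bind for large $L$. Constants here depend on the market and on $\phi$, but not on $L$.

We use the bounds
$$\Psi\le C(1+|g|),\qquad\omega\le C(1+V).\tag{9}$$
The first follows from $g(t)\ge\phi(t)/2-\mathbb E|\phi(-\epsilon)|$ for $t\ge0$, and the mirror inequality for $t\le0$. The second follows from (6) and $\omega(t)\le2K\omega(t-\epsilon)$ on $|\epsilon|\le1$.

Fix $i$. Put $Y=\mu-\mu_i$ and $u(x)=\mathbb E\,g(x+Y)$. The bid $x$ costs $h(x)=xu(x)+\gamma_iu'(x)$.

*Step 1: the total bid is bounded in mean.* Let $x_0$ be the point of $[-L,L]$ nearest to the zero of $u$. Then $x_0u(x_0)\le0$. For each $x\in[-L,L]$, either $x\le x_0$ and $u(x_0)\le0$, or $x\ge x_0$ and $u(x_0)\ge0$. In the first case,
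$$\mathbb E|g(x_0+Y)|\le2\,\mathbb E\,g^-(x_0+Y)\le2\,\mathbb E|g(x+Y)|.$$
The second case is the same with $g^+$. Average over $x=\mu_i$ and use (8) and (9) to get $J_i\le h(x_0)\le C\,\mathbb E\,\Psi(\mu)$.

Summing over $i$ and using (9) gives $\mathbb E\,\omega(\mu)\le C\,\mathbb E\,\Psi(\mu)$. Since $C\Psi\le\omega/2+C'$, we obtain $\mathbb E\,\omega(\mu)\le C$.

*Step 2: the opponents' total is bounded in mean.* Almost every value of $\mu_i$ minimizes $h$ on $[-L,L]$. By Fubini's theorem, some minimizer $k$ has $\mathbb E\,\omega(k+Y)\le C$. If $k\ge1$, then $h(k)\le h(k-1)$, together with (5) and (8), gives
$$k\,(u(k)-u(k-1))\le C.$$
With probability at least $1/2$, $k+Y$ lies in a fixed compact interval. As $g'>0$, this gives $u(k)-u(k-1)\ge c$, so $k\le C$. Likewise $k\ge-C$. By (5), $\mathbb E\,\omega(Y)\le C$.

*Step 3: large bids are never best responses.* By (9), there is $s$ with $g\ge c\Psi$ on $[s,\infty)$. Let $x>\max(s,0)$. On the event $x+Y<s$, the point $x+Y$ lies between $Y$ and $s$, so $\Psi(x+Y)\le C\Psi(Y)$. Also $\mathbb E[\Psi(Y);\,Y<s-x]\le C/(x-s)$. Therefore
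$$u(x)\ge c\,\mathbb E\,\Psi(x+Y)-\frac{C}{x-s}.$$
Since $\Psi\ge1$, for large $x$ we get $h(x)\ge(cx/2-C)\,\mathbb E\,\Psi(x+Y)$. This tends to infinity uniformly in $L$. The same holds as $x\to-\infty$, while $h(0)\le C$.

So there is $L_0$, independent of $L$, with $h(x)>h(0)$ for $|x|>L_0$, for every utility. For $L\ge L_0$, the restricted equilibrium is an equilibrium of the full game. ∎

### C. Proof of Lemma 2

Suppose the claim fails for $T=n$ and $\eta=1/n$, for every $n$. Then there are variables $\Delta_n$ with $\mathbb E\,w(\Delta_n)\le1/n$ and, after scaling, unit vectors $(k_n,\gamma_n,v_n)$ with
$$\int_{-n}^n|k_nG_n+\gamma_nG_n'-v_n|\,dt<\frac1n.\tag{10}$$
Pass to a subsequence along which these vectors converge to a unit vector $(k,\gamma,v)$.

The function $w$ is bounded away from zero outside each neighborhood of the origin. Hence $\Delta_n\to0$ in probability. By (5) and (6),
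$$\mathbb E\big[|\phi(\Delta_n+t)|;\ |\Delta_n|\ge1\big]\le CK^{1+|t|}/n.$$
So the $G_n$ are uniformly bounded on compact sets, and $G_n(t)\to\phi(t)$ at every continuity point of $\phi$. Thus $G_n\to\phi$ locally in $L^1$.

For a smooth compactly supported $\psi$, (10) and integration by parts now give
$$\int(k\phi-v)\psi-\gamma\int\phi\,\psi'=0.$$
That is, $k\phi+\gamma\phi'=v$ in the sense of distributions.

If $\gamma=0$, then $k\phi=v$ almost everywhere. Since $\phi$ has opposite signs on the two half-lines, this forces $k=v=0$, which is impossible for a unit vector.

So $\phi'=\lambda\phi+a$ for some constants, that is, $(e^{-\lambda x}\phi)'=ae^{-\lambda x}$. Hence $\phi$ agrees almost everywhere with a smooth solution of this equation. By monotonicity it agrees everywhere. Definition 1(i) gives $\phi(0)=0$ and $a>0$. Thus $\phi$ is linear or exponential, a contradiction. ∎

### D. Proof of Theorem 2

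Take $T$ and $\eta$ from Lemma 2, and set $\delta=\eta/2$. By (5) and (6), there is $M$, depending only on $\phi$, with
$$(|x|+T)\,|\phi(x+t)|\le M(1+w(x))\qquad\text{for }|t|\le T.\tag{11}$$
Fix a profile with $W\le\delta$, and let $d_i(t)=c_i(t)-c_i(0)$. We bound $\mathbb E\int_{-T}^T|d_i|$ from both sides.

*Upper bound.* When the deviations are summed, the individual mismatches combine into $\Delta$:
$$\sum_i\mathbb E\,d_i(t)=\mathbb E[(\Delta+Nt)\phi(\Delta+t)]-W\le2NM\qquad(|t|\le T).$$
Moreover $|d_i|=d_i+2d_i^-$ and $\mathbb E\,d_i^-(t)\le r_i$. Hence
$$\sum_i\mathbb E\int_{-T}^T|d_i|\,dt\le4TNM+4T\sum_ir_i.\tag{12}$$

*Lower bound.* Let $G_i(t)=\mathbb E[\phi(\Delta+t)\mid\mu_i]$. Given $\mu_i$, the errors keep their law and remain independent of the other bids. By (2),
$$d_i(t)=\big[\mu_iG_i(t)+\gamma_iG_i'(t)-c_i(0)\big]+tG_i(t).$$
By Markov's inequality, the event $\mathbb E[w(\Delta)\mid\mu_i]\le\eta$ has probability at least $1/2$. On this event, (11) gives $|tG_i(t)|\le2M$ for $|t|\le T$. Lemma 2 also applies there to the conditional law of $\Delta$, with $k=\mu_i$ and $v=c_i(0)$. So on this event $\int_{-T}^T|d_i|\ge\eta|\gamma_i|-4TM$. As the integral is always non-negative,
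$$\mathbb E\int_{-T}^T|d_i|\,dt\ge\frac\eta2|\gamma_i|-2TM.$$

Sum over $i$ and compare with (12). The theorem follows with $\kappa=\eta/(8T)$ and $\Gamma=12TM/\eta$. ∎

### E. Proof of Lemma 3

Let $s$ and $t$ be the standard deviations of $\epsilon_i$ and $\epsilon-\epsilon_i$. Then $\sigma^2=s^2+t^2+2\rho_ist$ and $2\gamma_i-\sigma^2=s^2-t^2$. Expanding shows that
$$\sigma^4-(1-\rho_i^2)(s^2-t^2)^2=\big(\rho_i(s^2+t^2)+2st\big)^2.$$
This gives $\gamma_i\le B(\rho_i)\sigma^2$. If $\rho_i\ge0$, then $\sigma^2-\gamma_i=t^2+\rho_ist\ge0$.

For $\rho\in(-1,0)$, choose $s>t>0$ with $2st/(s^2+t^2)=-\rho$. Equality then holds, and scaling gives any value of $\sigma$. ∎

### F. Proof of Theorem 3

For linear and exponential rules, (3) shows that utility $i$ can secure the cost $a\gamma_i$. So every equilibrium has
$$W\le a\sigma^2.\tag{13}$$

*Part (1).* Here $V(t)=a(t^2+\sigma^2)$, so (13) forces $\mu=0$ almost surely, and the loss is $1$. Then $c_i(t)=a(\mu_it+t^2+\gamma_i)$, which is minimized at $t=0$ exactly when $\mu_i=0$. Fault immunity follows from (3).

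*Part (2).* Put $A=\lambda^2\sigma^2/2$, $z=\lambda\mu+A$, and $\nu_i=\lambda\mu_i+\lambda^2\gamma_i$. Then $g(\mu)=a(e^z-1)/\lambda$ and $\sum_i\nu_i=z+A$. By (3), utility $i$ minimizes the expectation of $\nu_i(e^z-1)$, and
$$\frac{\lambda^2}{a}V(\mu)=z(e^z-1)+A(1+e^z)>A.\tag{14}$$
The minimum of $V$ is attained, so $W^*>a\sigma^2/2$. By (13), every equilibrium has loss below $2$.

Against independent opponents, a utility minimizes $H\nu e^\nu-\nu$ for some $H\in(0,\infty)$. The derivative $H(1+\nu)e^\nu-1$ is negative for $\nu\le-1$ and then increases strictly to infinity. So the best response is unique and is given by the first-order condition.

Hence Nash equilibria are pure, and they are exactly the solutions of
$$\nu_i=e^{-z}-1\ \text{ for all }i,\qquad N(e^{-z}-1)=z+A.$$
The last equation has a single root, which lies in $(-A,0)$. For fixed $A$, the root tends to $0$ as $N\to\infty$, so the equilibrium value of (14) tends to $2A$. For $A\ge1$, the choice $z=-\ln A$ makes (14) at most $A+1+\ln A$. Letting $A\to\infty$ shows that the supremum of the loss is $2$.

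*Part (3).* For $\sigma\le1$, (5) gives $W^*\le V(0)\le C\sigma$. If $\phi(x)=O(|x|^k)$ at zero, then $|\phi(x)|\le C|x|^kK^{|x|}$ everywhere, and $W^*\le C\sigma^{k+1}$.

For small $\sigma$ we have $g(-1)<0<g(1)$, so $|t_0|<1$. By Lemma 1, (5), and (7), any pure equilibrium then has $W\le C\sigma$. These constants depend only on $\phi$.

Now take any market with $\bar\gamma>\Gamma$ and $\sigma$ small enough. By Theorem 2, it has no pure equilibrium. Each of its equilibria has loss at least $\delta/(C\sigma)$, or $\delta/(C\sigma^{k+1})$ under the extra hypothesis. It remains to construct such markets.

For (a), use $\mathcal M(\rho,\sigma)$ with $\sigma^2=4\Gamma\sqrt{1-\rho^2}$. It has $\bar\gamma=\sigma^2/(2\sqrt{1-\rho^2})=2\Gamma$.

For (b), fix a sufficiently small $\sigma$, and choose numbers $\gamma_i$ with sum $\sigma^2$ and $\bar\gamma>\Gamma$. With independent standard Gaussians $Z_0,\dots,Z_N$ and $L>0$, set
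$$\epsilon_i=\frac{\gamma_i}{\sigma}Z_0+L\Big(Z_i-\frac1N\sum_{j=1}^NZ_j\Big).$$
The covariance is positive definite, $\epsilon=\sigma Z_0$, and $\operatorname{Cov}(\epsilon_i,\epsilon)=\gamma_i$. As $L\to\infty$, all pairwise correlations tend to $-1/(N-1)$. ∎

### G. Proof of Theorem 4

Under (1),
$$g(t)=at+2b\int_0^tf_\sigma,\qquad g'=a+2bf_\sigma,\qquad V(t)=a(t^2+\sigma^2)+b\,\mathbb E|t-\epsilon|.$$
So $t_0=0$ is the unique minimizer of $V$, and
$$W^*=a\sigma^2+b\sigma\sqrt{2/\pi}.\tag{15}$$

*Part (1).* By Lemma 1, a pure equilibrium has $\mu=0$. Since $g(0)=g''(0)=0$, the first-order condition is $\mu_ig'(0)=0$. Hence every $\mu_i=0$.

Let $I(t)=\int_0^tsf_\sigma(s)\,ds=\sigma^2(f_\sigma(0)-f_\sigma(t))$. A deviation from $\mathbf0$ to the bid $t$ changes the cost of utility $i$ by
$$at^2+2bt\int_0^tf_\sigma-2b\frac{\gamma_i}{\sigma^2}I(t).\tag{16}$$
This is even in $t$, so take $t>0$. As $f_\sigma$ decreases on $[0,t]$,
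$$t^2\ge\frac{2I(t)}{f_\sigma(0)},\qquad t\int_0^tf_\sigma\ge2I(t).$$
In both inequalities, the ratio of the two sides tends to $1$ as $t\to0$. So the infimum over $t>0$ of (16) divided by $2bI(t)$ equals
$$\sqrt{2\pi}\,\frac{a\sigma}b+2-\frac{\gamma_i}{\sigma^2}.$$
This proves (4).

A utility bidding $0$ pays $\gamma_ig'(\mu)$, and $g'$ has a strict maximum at $0$. This gives the condition for fault immunity.

*Part (2).* The function $B$ increases with $|\rho|$, and $B(-2\sqrt2/3)=2$. Lemma 3 therefore gives (4) when all $\rho_i\ge-2\sqrt2/3$. For smaller $\rho$, the market $\mathcal M(\rho,\sigma)$ violates (4) once $\sigma$ is small. ∎

### H. Proof of Lemma 4

*Step 1: rescaling.* Put $R=\gamma_1^{1/3}$, $s=\sigma/R$, and $\theta=-\gamma_2/\gamma_1$. Then $s\to0$ and $\theta\to1$. We may assume $R\ge1$ and $0<\theta<1$.

Let $P$ and $Q$ be the laws of $\mu_1/R$ and $-\mu_2/R$, with means $\bar x$ and $\bar y$. Let $p=2P*f_s$ and $q=2Q*f_s$. Subtract $\gamma_i$ from the cost of utility $i$ and divide by $R^2$. By (2), the bids $Rx$ of utility 1 and $-Ry$ of utility 2 then cost
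$$h_1(x)=x(x-\bar y)+q(x)+e_1(x),\qquad h_2(y)=y(y-\bar x)-\theta p(y)+e_2(y),$$
where $|e_j(x)|\le|x|/R$.

Let $v_j=\min h_j$. At equilibrium, $h_1=v_1$ holds $P$-almost everywhere and $h_2=v_2$ holds $Q$-almost everywhere. Also
$$v_1+v_2=(W-\sigma^2)/R^2\ge0.\tag{17}$$

*Step 2: compactness.* We have $v_2\le h_2(0)\le0$, so $v_1\ge0$. Averaging $h_1$ over $[\bar y/2-1,\bar y/2+1]$ and using $\int q=2$ gives
$$0\le v_1\le\frac73+\frac{|\bar y|}2-\frac{\bar y^2}4.$$
So $\bar y$ and $v_1$ are bounded along the sequence, and by (17) so is $v_2$. Next, $v_2\le h_2(\bar x/2)\le|\bar x|/2-\bar x^2/4$ bounds $\bar x$.

For $P$-almost every $x$ we have $x(x-\bar y)-|x|\le v_1$. Hence $P$ is supported in a fixed interval $[-M,M]$. For $|y|\ge M+1$ we then have $p(y)\le2f_s(1)\le1$. So $Q$-almost every such $y$ satisfies $y(y-\bar x)-|y|\le1$, and $Q$ is also supported in a fixed interval.

It suffices to identify the limit along any subsequence on which $P,Q,v_1,v_2$ converge. From now on these symbols, and $\bar x,\bar y$, denote the limits.

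*Step 3: the form of the limit.* Define
$$F(x)=v_1-x(x-\bar y),\qquad H(y)=y(y-\bar x)-v_2.$$
Along the subsequence, $q\ge F-o(1)$ and $p\le H+o(1)$ locally uniformly. The measures $q\,dx$ and $p\,dx$ converge weakly to $2Q$ and $2P$. Hence
$$2Q\ge F^+dx,\qquad 2P\le H\,dx,$$
and in particular $H\ge0$.

Before the limit, $\int q\,dP=\int p\,dQ$, because $f_s$ is even. Substituting the almost-everywhere equalities from Step 1 and passing to the limit gives $\int F\,dP=\int H\,dQ$. So equality holds throughout
$$2\int F\,dP\le2\int F^+dP\le\int F^+H\,dx\le2\int H\,dQ.$$

The measure $P$ is absolutely continuous, so the first equality puts it on $\{F>0\}$. This set is therefore a non-empty interval with center $\bar y/2$ and some radius $\ell>0$, and $F(x)=\ell^2-(x-\bar y/2)^2$.

The second equality shows that $P$ has density $H/2$ on this interval. The third shows that $Q-\frac12F^+dx$ is carried by $\{H=0\}$. As $H\ge0$, that set is empty or equals $\{\bar x/2\}$.

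*Step 4: the parameters.* Let $m=\frac12\int F^+=2\ell^3/3$, so $m\le1$. Computing the means of $Q$ and $P$ gives
$$\bar y=m\frac{\bar y}2+(1-m)\frac{\bar x}2,\qquad \bar x-\frac{\bar y}2=\frac m2(\bar y-\bar x).$$
Equivalently, $(2-m)\bar y=(1-m)\bar x$ and $(2+m)\bar x=(1+m)\bar y$. Since $4-m^2\ne1-m^2$, we get $\bar x=\bar y=0$. In particular $v_1=\ell^2$.

The total mass of $P$ is $1=\ell^3/3-\ell v_2$. Since $\ell^3/3=m/2\le1/2$, this forces $v_2<0$. So $H>0$ everywhere, and $m=1$. Therefore
$$\ell^3=\frac32,\qquad v_2=-\frac1{2\ell},\qquad v_1+v_2=\frac1\ell=\Big(\frac23\Big)^{1/3}.$$
These values give the stated densities, and (17) gives the limit of $W/R^2$. ∎

### I. Proof of Theorem 5

Consider any equilibrium of a two-utility market. Define $\beta$ by $\beta\sigma^2=\gamma_1^++\gamma_2^+=\max(\gamma_1,\gamma_2,\sigma^2)$. By Lemma 3, $1\le\beta\le B(\rho)$.

Utility $i$ may switch to an independent bid $U$, uniform on $[-R,R]$. Since $\mathbb E\,f_\sigma(U+y)\le1/(2R)$ for every $y$, this costs at most $aR^2/3+bR/2+a\gamma_i+b\gamma_i^+/R$. Summing over the two utilities,
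$$W\le a\sigma^2+\frac23aR^2+bR+\frac{b\beta\sigma^2}R\qquad\text{for all }R>0.\tag{18}$$

*Part (1).* Measuring energy in units of $b/a$ and money in units of $b^2/a$ reduces to $a=b=1$. Let
$$\chi(\sigma)=\frac{\sigma^{1/3}}{\sigma+\sqrt{2/\pi}}.$$
This function tends to $0$ at $0$ and at $\infty$. Its maximum is $\chi^*=(2\pi)^{1/3}/3$, attained at $\sigma^*=1/\sqrt{2\pi}$.

Suppose $\sigma$ stays in a compact subset of $(0,\infty)$ and $\beta\to\infty$. After relabeling, $\gamma_1=\beta\sigma^2\to\infty$. By Lemma 4 and (15), along any such sequence of markets and Nash equilibria,
$$\frac W{W^*}=(1+o(1))\Big(\frac23\Big)^{1/3}\beta^{2/3}\chi(\sigma).\tag{19}$$
Applying this to $\mathcal M(\rho,\sigma^*)$ gives
$$\liminf_{\rho\to-1}\ \underline L(\rho)/B(\rho)^{2/3}\ge(2/3)^{1/3}\chi^*.$$

For the upper bound, take $R=\min\{(\beta\sigma^2)^{1/2},(\beta\sigma^2)^{1/3}\}$ in (18). This gives $W\le\sigma^2+3(\beta\sigma^2)^{1/2}+3(\beta\sigma^2)^{2/3}$, and so
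$$W/W^*\le1+4\beta^{1/2}+3\beta^{2/3}\chi(\sigma).\tag{20}$$
In particular, the loss divided by $B(\rho)^{2/3}$ is bounded.

Take any sequence of markets and Nash equilibria with $\rho\to-1$ along which this ratio has a positive limit. By (20), $\beta\to\infty$ and $\sigma$ stays in a compact subset of $(0,\infty)$. So (19) applies, and the limit is at most $(2/3)^{1/3}\chi^*$.

Both $\underline L$ and $\overline L$ are therefore asymptotic to $(2/3)^{1/3}\chi^*B(\rho)^{2/3}$. Since $B(\rho)^2\sim1/(4(1-\rho^2))$, this is the stated expression.

*Part (2).* Take $a=0$ and $R=\sigma\sqrt\beta$ in (18). Then $W\le2b\sigma\sqrt\beta$. By (15), the loss is at most $\sqrt{2\pi\beta}$, and $\beta\le B(\rho)\le(1-\rho^2)^{-1/2}$. ∎
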